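# A Pointwise Proof for the Asymptotically Minimax Robust Likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gül's theorem on robust testing between two Kullback–Leibler (KL) neighborhoods has three parts: the $u$-affinity has a unique saddle point, the least favorable densities have an exponential parametric form, and their likelihood ratio test is asymptotically minimax robust. This paper gives an elementary proof. For any values of the five parameters, the candidate densities are obtained from one monotone scalar equation and certified by a pointwise inequality. A single minimization in $\mathbb R^5$ then yields both the constraints and the saddle point. No minimax theorem, Karush–Kuhn–Tucker (KKT) theorem, functional derivative, weak compactness or large deviation theorem is needed. The argument extends to the $\alpha$-divergence and its symmetrized version.

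**Index Terms.** Hypothesis testing, robustness, least favorable distributions, Chernoff information, minimax optimization.

## I. Introduction

A test designed for two nominal distributions can perform poorly when the data deviate from them. Minimax robust testing therefore replaces each nominal distribution by an uncertainty class and minimizes the worst error probability. For some classes, one pair of least favorable distributions (LFDs) solves this problem at every sample size [2]. For divergence neighborhoods, the usual substitute is a pair that is least favorable for the error exponent.

### A. Related Work

KL neighborhoods were studied by Dabak and Johnson [3] and by Levy [4]. The theorem proved here, including the Lagrangian and the formulas for the LFDs, is due to Gül [1]; an earlier version is [5]. Its derivation combines Cramér's theorem, an analysis of the optimum threshold, Sion's minimax theorem and KKT conditions in function space.

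For convex classes, a closest pair is known to control exponential moments uniformly. At $u=1/2$ this idea goes back to Le Cam and Birgé; see [6, Sec. 2.3.2]. Composite Chernoff exponents are studied in [7]. The closest recent work is that of Vera-Sigüenza and Esposito [8]. They treat every $u$, obtain a closest pair by weak compactness, impose a support condition on it, and use Sion's theorem for exact exponents on finite alphabets.

Several devices used below are also borrowed. Reduction to finitely many multipliers appears in [9] for one neighborhood and a linear objective, and a Lagrangian treatment of single-sample tests appears in [10]. Perturbing a minimizer along a segment is a classical way to obtain saddle points [11, Ch. VI]. Lemma II.1 is the standard change of measure of Cramér–Chernoff theory [12].

### B. Motivation

1. Sion's theorem gives a saddle value. It does not show that the supremum over densities is attained.
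2. The KKT route starts from an optimizer in function space. A complete proof along that route must also establish that the optimizer exists, that it is positive, and that positive multipliers exist.

These separate tasks disappear if the densities are constructed first and the parameters are chosen afterwards.

### C. Summary of the paper and its contributions

1. The main theorem of [1], namely Theorem IV.1 there together with the saddle point and robustness assertions, is proved as Theorem IV.1 below. Existence, uniqueness and the parametric form follow from two scalar inequalities, dominated convergence, and the existence of a minimum in $\mathbb R^5$.
2. The design principle of [1] is proved as an equivalence for arbitrary convex classes (Theorem III.1). The moment and threshold assumptions of [1] are not required.
3. Both $\alpha$-divergence families are covered, including existence and uniqueness (Theorem IV.3).

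As in [1], asymptotic minimax robustness refers to the Bayesian test. The separate Neyman–Pearson problem is discussed only in Remark IV.3.

### D. Outline of the paper

Section II defines robustness. Section III reduces it to a saddle point, and Section IV constructs that point. Section V concludes the paper. The appendices contain extensions that the main theorem does not use.

### E. Notations

Densities and integrals refer to a $\sigma$-finite measure $\mu$ on $\Omega$, and functions that agree almost everywhere are identified. The index $j$ ranges over $\{0,1\}$. A distribution $G_j$ is identified with its density $g_j$, and $G_j[\cdot]$ denotes probability under i.i.d. sampling. Write $g=(g_0,g_1)$, $\mathscr G=\mathscr G_0\times\mathscr G_1$ and $\Upsilon(g_j)=\int g_j$. The nominal densities $f_0,f_1$ are positive on $\Omega$, as the formulas of [1] require, and $l=f_1/f_0$.

## II. Asymptotic Minimax Robustness

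Under $\mathcal H_j$, the observations $Y_1,\dots,Y_n$ are i.i.d. with an unknown distribution $G_j\in\mathscr G_j$. The error probability of a test is $P_E=\pi_0P_F+(1-\pi_0)P_M$, where $0<\pi_0<1$ and $P_F,P_M$ are the false alarm and miss probabilities. For a pair $\hat g\in\mathscr G$ of positive densities, let
$$
\hat l=\hat g_1/\hat g_0,\qquad X=\log\hat l,\qquad S_n=\frac1n\sum_{k=1}^nX(Y_k).
$$
The *test of $\hat g$* decides for $\mathcal H_1$ when $S_n\ge0$.

**Definition II.1** ([1], threshold zero). The test of $\hat g$ is *asymptotically minimax robust* if, for all $g\in\mathscr G$,
$$
\begin{aligned}
\lim_n\tfrac1n\log G_0[S_n>0]&\le\lim_n\tfrac1n\log\hat G_0[S_n>0],\\
\lim_n\tfrac1n\log G_1[S_n\le0]&\le\lim_n\tfrac1n\log\hat G_1[S_n\le0].
\end{aligned}
$$

The limits exist in $[-\infty,0]$ because the probabilities are supermultiplicative in $n$. Only one asymptotic estimate is needed.

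**Lemma II.1.** *Let $\nu$ be a finite measure and $X$ a real function that is not $\nu$-a.e. zero. Suppose that $M(u)=\int e^{uX}d\nu$ is finite on $[0,1]$ and is minimized there at $w\in(0,1)$. Then $\liminf_n\frac1n\log\nu^{\otimes n}[S_n>0]\ge\log M(w)$.*

*Proof.* Under $dQ=e^{wX}d\nu/M(w)$, the variable $X$ has mean $M'(w)/M(w)=0$ and finite positive variance. Moreover,
$$
\nu^{\otimes n}[S_n>0]=M(w)^n\,\mathbb E_Q\big[e^{-wnS_n};\,S_n>0\big]\ge M(w)^ne^{-\sqrt n}\,Q\big[0<\sqrt n\,S_n\le1\big].
$$
The last probability has a positive limit by the central limit theorem. ∎

## III. Minimax Equations and Problem Formulation

### A. Bayesian Tests

The $u$-affinity $D_u(g)=\int g_0^{1-u}g_1^u$ is convex in $u$. For distinct positive densities, it is continuous and strictly convex on $[0,1]$ and equals $1$ at both ends. It then has a unique minimizer, which lies in $(0,1)$. A point $(\hat u,\hat g)\in(0,1)\times\mathscr G$ is a *saddle point* if
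$$
D_{\hat u}(g)\le D_{\hat u}(\hat g)\le D_u(\hat g)\qquad\text{for all }g\in\mathscr G,\ u\in(0,1).\tag{1}
$$

Given $u\in(0,1)$, put
$$
h_0(x)=(1-u)x^u,\qquad h_1(x)=ux^{u-1},\qquad x>0.
$$
The weighted arithmetic–geometric mean inequality gives, for $a_0,a_1\ge0$,
$$
a_0^{1-u}a_1^u\le h_0(x)a_0+h_1(x)a_1,\qquad\text{with equality iff }a_1=xa_0.\tag{2}
$$

**Theorem III.1.** *Let $\mathscr G_0,\mathscr G_1$ be convex, and let $\hat g\in\mathscr G$ consist of distinct positive densities. Let $\hat u$ minimize $D_u(\hat g)$, with minimum $\rho<1$. The following are equivalent.*

1. *$(\hat u,\hat g)$ is a saddle point.*
2. *$\int\hat l^{\,\hat u}g_0\le\rho$ and $\int\hat l^{\,\hat u-1}g_1\le\rho$ for all $g\in\mathscr G$.*
3. *The test of $\hat g$ is asymptotically minimax robust.*

*In that case $P_F,P_M\le\rho^n$ for all $n$ and all $g\in\mathscr G$, and no sequence of tests has a worst-case error exponent larger than $-\log\rho$.*

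*Proof.* By symmetry, it suffices to argue under $\mathcal H_0$.

*1 ⇒ 2.* Replace $\hat g_0$ by $(1-t)\hat g_0+tg_0$, where $0<t<1$. With $z=g_0/\hat g_0$, the left inequality in (1) gives
$$
\int\hat l^{\,\hat u}\hat g_0\,\frac{(1-t+tz)^{1-\hat u}-1}{t}\le0.
$$
The fraction is at least $-1$ and tends to $(1-\hat u)(z-1)$ as $t\downarrow0$. Fatou's lemma yields $\int\hat l^{\,\hat u}g_0\le\rho$.

*2 ⇒ 1.* Integrate (2) with $u=\hat u$, $x=\hat l$ and $a_j=g_j$.

*2 ⇒ 3.* Markov's inequality gives $G_0[S_n\ge0]\le(\int\hat l^{\,\hat u}g_0)^n\le\rho^n$. By Lemma II.1 with $\nu=\hat G_0$, the probability $\hat G_0[S_n>0]$ attains this exponent.

*3 ⇒ 2.* Suppose that $\int\hat l^{\,\hat u}g_0>\rho$. Choose $A=\{|X|\le k\}$ so that the continuous function $N(u)=\int_A\hat l^{\,u}g_0$ satisfies $N(\hat u)>\rho$. For $\nu=(1-t)\hat G_0+tG_0|_A$,
$$
M(u)=(1-t)D_u(\hat g)+tN(u).
$$
Near $\hat u$ one has $N>\rho$, and elsewhere $D_u(\hat g)-\rho$ is bounded away from zero. Hence $\min M>\rho$ for small $t>0$. The minimum is interior once $M(\hat u)<1-t$. By Lemma II.1, the mixture $(1-t)\hat G_0+tG_0\ge\nu$ violates Definition II.1, since $\hat G_0[S_n>0]\le\rho^n$.

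Finally, under $\hat g$ every test satisfies
$$
P_F+P_M\ge\int\min\big(\hat g_0^{\otimes n},\hat g_1^{\otimes n}\big)\ge\hat G_0[S_n>0]=\rho^ne^{-o(n)}.
$$
This proves the last assertion, and in particular the optimality of the threshold zero. ∎

*Remark III.1.* The step 1 ⇒ 2 varies one density at a time. Thus the coupled problem [1, (17)], in which the two densities are optimized separately, has the same positive solutions as (1).

### B. Problem Statement

It remains to construct a saddle point. Throughout Section IV, the classes are assumed to be *separated*:
$$
V(u):=\sup_{g\in\mathscr G}D_u(g)<1,\qquad 0<u<1.\tag{3}
$$
Since $V$ is convex and at most $1$, this holds either for all $u\in(0,1)$ or for none. The condition is implicit in [1], and Remark IV.1 shows that it is necessary.

## IV. Construction of the Robust Tests

### A. KL-divergence Neighborhood

Let $K_j(g_j)=\int g_j\log(g_j/f_j)$, and let $\mathscr G_j$ consist of the probability densities with $K_j(g_j)\le\epsilon_j$, where $\epsilon_j>0$.

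**Theorem IV.1.** *Assume (3).*

*(a) For each $u\in(0,1)$, the system*
$$
\hat g_j=\exp\left[\frac{h_j(\hat g_1/\hat g_0)-\lambda_j-\mu_j}{\lambda_j}\right]f_j,\tag{4}
$$
$$
\Upsilon(\hat g_j)=1,\qquad K_j(\hat g_j)=\epsilon_j\tag{5}
$$
*has exactly one solution with $\lambda_j>0$ and $\mu_j\in\mathbb R$. Its pair $\hat g$ is the only maximizer of $D_u$ on $\mathscr G$.*

*(b) There is exactly one saddle point $(\hat u,\hat g)$. Its pair is the solution in (a) for $u=\hat u$.*

*(c) The test of this pair is asymptotically minimax robust and has the optimal worst-case exponent $-\log D_{\hat u}(\hat g)$. No other positive pair in $\mathscr G$ satisfies Definition II.1.*

The constraints (5) are ignored at first. Let $\mathscr P$ be the set of pairs of nonnegative integrable functions with $K_j(g_j)<\infty$. For $g\in\mathscr P$ and $\theta=(u,\lambda_0,\lambda_1,\mu_0,\mu_1)\in(0,1)\times(0,\infty)^2\times\mathbb R^2$, define
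$$
L(\theta,g)=D_u(g)+\sum_j\Big[\lambda_j\big(\epsilon_j-K_j(g_j)\big)+\mu_j\big(1-\Upsilon(g_j)\big)\Big].
$$
This function is convex in all five parameters jointly, so $u$ can be treated like one more multiplier.

**Lemma IV.2.** *For every $\theta$, equation (4) has exactly one solution $g^\theta$. It is the only maximizer of $L(\theta,\cdot)$ on $\mathscr P$. The quantities $\Upsilon(g_j^\theta)$, $K_j(g_j^\theta)$ and $D_v(g^\theta)$ are continuous in $\theta$ and $v\in(0,1)$.*

*Proof.* Put $q_j(x)=\exp[(h_j(x)-\lambda_j-\mu_j)/\lambda_j]$. Equation (4) says that $g_j^\theta=q_j(x)f_j$, where
$$
x\,\frac{q_0(x)}{q_1(x)}=l.\tag{6}
$$
Since $q_0$ increases and $q_1$ decreases, the left side increases continuously from $0$ to $\infty$. Hence the root $x$ is unique and depends continuously on $(l,\theta)$.

If $x\le1$, then $g_1^\theta\le g_0^\theta\le q_0(1)f_0$. If $x\ge1$, then $g_0^\theta\le g_1^\theta\le q_1(1)f_1$. Furthermore,
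$$
\lambda_jg_j^\theta\log(g_j^\theta/f_j)=h_j(x)g_j^\theta-(\lambda_j+\mu_j)g_j^\theta,\qquad 0\le h_j(x)g_j^\theta\le(g_0^\theta)^{1-u}(g_1^\theta)^u.
$$
All the integrands in question are therefore bounded in absolute value by $C(f_0+f_1)$, locally uniformly in $\theta$. This gives $g^\theta\in\mathscr P$ and, by dominated convergence, the continuity.

For any $g\in\mathscr P$, inequality (2) and $1+\log z\le z$ give, at every point,
$$
g_0^{1-u}g_1^u-\sum_j\Big[\lambda_jg_j\log\frac{g_j}{f_j}+\mu_jg_j\Big]
\le\sum_j\lambda_jg_j\Big(1+\log\frac{g_j^\theta}{g_j}\Big)
\le\sum_j\lambda_jg_j^\theta.\tag{7}
$$
Equality holds throughout exactly where $g=g^\theta$. Integration completes the proof. ∎

*Proof of Theorem IV.1.* Fix a compact interval $U\subset(0,1)$, possibly a single point, and a point $u_0\in U$. Let $\eta>0$, to be chosen in Step 2.

*Step 1: One minimization.* Consider the continuous function
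$$
J(\theta)=L(\theta,g^\theta)=\max_{g\in\mathscr P}L(\theta,g)\qquad\text{on}\qquad B=U\times[\eta,\infty)^2\times\mathbb R^2.
$$
Inserting $g_j=(1-\tau\operatorname{sgn}\mu_j)f_j$, with a sufficiently small fixed $\tau>0$, shows that $J(\theta)\ge\sum_j(\lambda_j\epsilon_j/2+\tau|\mu_j|)$. Hence $J$ has a minimizer $\theta\in B$. Put $\hat g=g^\theta$.

For $\theta'\in B$ and $\theta_t=(1-t)\theta+t\theta'$ with $0<t<1$, convexity gives
$$
J(\theta)\le L(\theta_t,g^{\theta_t})\le(1-t)J(\theta)+tL(\theta',g^{\theta_t}).
$$
Thus $J(\theta)\le L(\theta',g^{\theta_t})$, and letting $t\downarrow0$ yields $L(\theta,\hat g)\le L(\theta',\hat g)$. Varying one coordinate of $\theta'$ at a time, one reads off
$$
\Upsilon(\hat g_j)=1,\qquad K_j(\hat g_j)\le\epsilon_j\ \text{ with equality if }\lambda_j>\eta,
$$
and, as $\hat g$ therefore lies in $\mathscr G$,
$$
D_u(\hat g)=\min_{v\in U}D_v(\hat g)\le V(u_0).\tag{8}
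$$

*Step 2: Choice of $\eta$.* Clip $f_{1-j}$ to the interval $[f_j/k,\,kf_j]$ and normalize. The resulting density $p_j$ has $K_j(p_j)<\infty$ and tends to $f_{1-j}$ in $L^1$ as $k\to\infty$. Since $V(u_0)<1$, one can fix first $k$ and then $\eta$ so that
$$
\int\min(p_j,f_{1-j})-\eta K_j(p_j)>V(u_0),\qquad j=0,1.
$$
If $\lambda_0=\eta$, then $L(\theta,(p_0,f_1))\le L(\theta,\hat g)$ and (8) would give
$$
V(u_0)<D_u(p_0,f_1)-\eta K_0(p_0)\le D_u(\hat g)-\sum_j\lambda_jK_j(\hat g_j)\le V(u_0).
$$
Hence $\lambda_0>\eta$, and likewise $\lambda_1>\eta$. So $\hat g$ satisfies (5).

*Step 3: Part (a).* The choice $U=\{u\}$ produces a solution of (4)–(5). For any solution and any other pair $g\in\mathscr G$, Lemma IV.2 gives
$$
D_u(g)\le L(\theta,g)<L(\theta,\hat g)=D_u(\hat g).
$$
Thus $\hat g$ is the unique maximizer. The multipliers are unique as well, because $h_j(\hat l)=\mu_j+\lambda_j(1+\log(\hat g_j/f_j))$ and $\hat g_j/f_j$ is not constant by (5).

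*Step 4: Parts (b) and (c).* Take $u_0=1/2$, and take $U$ so large that $D_v(f_0,f_1)>V(1/2)$ at both endpoints $v$ of $U$. By Step 3 and (8),
$$
D_u(f_0,f_1)\le D_u(\hat g)\le V(1/2).
$$
Hence $u$ is interior to $U$, and by convexity it minimizes $D_v(\hat g)$ over all of $(0,1)$. This proves (1) with $\hat u=u$.

Any saddle point $(u',g')$ satisfies
$$
D_u(\hat g)\le D_{u'}(\hat g)\le D_{u'}(g')\le D_u(g').
$$
So $g'=\hat g$ by (a). As $\hat g_0\ne\hat g_1$ by (3), strict convexity gives $u'=u$. Part (c) now follows from Theorem III.1. ∎

*Remark IV.1.* Assumption (3) costs no generality. If $V(u)=1$, any maximizer has $\hat g_0=\hat g_1$, by (2) with $x=1$. Then (4) and normalization force $\hat g_j=f_j$, which contradicts $K_j(\hat g_j)=\epsilon_j$.

*Remark IV.2.* With $r_j=\exp[h_j(\hat l)/\lambda_j]$ and $s_j=\exp[1+\mu_j/\lambda_j]$, equation (4) reads $\hat g_j=r_jf_j/s_j$. The system (4)–(5) becomes
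$$
s_j=\int r_jf_j,\qquad\frac1{s_j}\int r_j\log\frac{r_j}{s_j}\,f_j=\epsilon_j,\qquad\hat l=\frac{r_1s_0}{r_0s_1}\,l.
$$
These are equations (19)–(20) of [1]. The factor $l$ is present in (19) there but is omitted from the last line of (20).

*Remark IV.3.* For the Type-I Neyman–Pearson problem, replace (2) by
$$
a_0\log(a_1/a_0)\le(\log x-1)a_0+a_1/x.
$$
With $h_0(x)=\log x-1$ and $h_1(x)=1/x$, equation (4) becomes [1, (29)–(30)]. The computation (7) then shows that any solution of (4)–(5) with $\lambda_j>0$ is the unique minimizer of $D_{\rm KL}(G_0,G_1)$ on $\mathscr G$. Solvability of that system is not claimed here.

### B. $\alpha$-divergence Neighborhood

Let $\phi\ge0$ be strictly convex and continuously differentiable on $(0,\infty)$, with $\phi(1)=0$ and $\phi(0):=\phi(0+)\le\infty$. Define the classes by $K_j(g_j)=\int f_j\,\phi(g_j/f_j)\le\epsilon_j$.

**Theorem IV.3.** *Theorem IV.1 holds for these classes, with (4) replaced by*
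$$
\hat g_j>0,\qquad h_j(\hat l)=\mu_j+\lambda_j\phi'(\hat g_j/f_j).\tag{9}
$$

The proof is given in Appendix A. For $\alpha\notin\{0,1\}$, the $\alpha$-divergence has $\phi(z)=(1-\alpha+\alpha z-z^\alpha)/(\alpha(1-\alpha))$. Solving (9) gives the densities of [1, Theorem IV.3]:
$$
\hat g_j=\Big(1+\frac{1-\alpha}{\lambda_j}\big(\mu_j-h_j(\hat l)\big)\Big)^{1/(\alpha-1)}f_j.
$$

### C. Symmetric $\alpha$-divergence Neighborhood

Here $\phi(z)=(1-z^\alpha)(1-z^{1-\alpha})/(\alpha(1-\alpha))$. Multiplying (9) by $z_j^\alpha$, where $z_j=\hat g_j/f_j$, gives the equations of [1, Theorem IV.4]:
$$
\frac{\lambda_j}{1-\alpha}z_j^{2\alpha-1}+\Big(h_j(\hat l)-\frac{\lambda_j}{\alpha(1-\alpha)}-\mu_j\Big)z_j^\alpha+\frac{\lambda_j}{\alpha}=0.
$$

## V. Conclusion

The least favorable densities can be found without optimization theory in function space. Equation (6) defines them, inequality (7) certifies them, and one minimization over five real parameters supplies the constraints and the saddle point. Markov's inequality and a change of measure then give asymptotic minimax robustness, together with the error bound $\rho^n$ at every sample size.

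## Appendix A: Proof of Theorem IV.3

Only Lemma IV.2 needs a substitute. At each point of $\Omega$, consider
$$
\ell_\theta(a)=a_0^{1-u}a_1^u-\sum_j\big[\lambda_jf_j\phi(a_j/f_j)+\mu_ja_j\big],\qquad a\in[0,\infty)^2.
$$
This function is continuous in all its arguments as a map into $[-\infty,\infty)$, and it is strictly concave in $a$ where finite. A positive pair therefore satisfies (9) exactly when it is the unique pointwise maximizer of $\ell_\theta$.

Define $J(\theta)=\sup_{\mathscr P}L(\theta,\cdot)$. This function is lower semicontinuous and obeys the lower bound in Step 1. By (2) with $x=1$, its value at $(u_0,\eta,\eta,1-u_0,u_0)$ is at most $1+\eta(\epsilon_0+\epsilon_1)$. Hence it has a minimizer $\theta\in B$, and
$$
J(\theta)\le1+\eta(\epsilon_0+\epsilon_1).\tag{10}
$$

*A strict inequality.* There exist $x,c>0$ such that
$$
h_j(x)<\mu_j+\lambda_j\phi'(c),\qquad j=0,1.\tag{11}
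$$
Suppose not. Then $\kappa=\phi'(\infty)$ is finite. With $m_j=\mu_j+\lambda_j\kappa$, the sets $\{h_j<m_j\}$ are disjoint, open and proper subsets of $(0,\infty)$. They cannot cover it, so some $x$ has $h_j(x)\ge m_j$ for both $j$.

Take $g_0=C(f_0+f_1)$ and $g_1=xg_0$, with $C$ so large that $g_j>f_j$. Since $\phi(z)<\kappa(z-1)$ for $z>1$,
$$
L(\theta,g)>\sum_j\Big[h_j(x)\Upsilon(g_j)-m_j\big(\Upsilon(g_j)-1\big)+\lambda_j\epsilon_j\Big]\ge\sum_j\big[h_j(x)+\eta\epsilon_j\big].
$$
As $h_0(x)+h_1(x)\ge1$ by (2), this contradicts (10).

*Maximizers near $\theta$.* Combine (2), (11) and $\phi(z)\ge\phi'(c)(z-c)$. There are constants $C,\gamma>0$ such that, for all $\vartheta$ near $\theta$,
$$
\ell_\vartheta(a)\le C(f_0+f_1)-\gamma(a_0+a_1),\qquad\ell_\vartheta(f_0,f_1)\ge-C(f_0+f_1).
$$
Thus $\ell_\vartheta$ has a unique maximizer $g^\vartheta$, bounded by a constant times $f_0+f_1$. The inequality $\ell_\vartheta(g^\vartheta)\ge\ell_\vartheta(f_0,f_1)$ gives a bound of the same kind for $f_j\phi(g_j^\vartheta/f_j)$.

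Limits of maximizers are maximizers, so $g^\vartheta$ depends continuously on $(\vartheta,f_0,f_1)$. In particular it is measurable, and dominated convergence gives the continuity asserted in Lemma IV.2. Step 1 now applies, with $t$ small, and yields $\Upsilon(g_j^\theta)=1$ along with its other conclusions.

*Positivity.* A maximizer of $\ell_\theta$ cannot have exactly one zero coordinate. In that coordinate, $a_0^{1-u}a_1^u$ has infinite slope and $-\phi$ is increasing.

Suppose the origin is the maximizer at some point of $\Omega$. Then $\phi(0)<\infty$, and the directional derivatives
$$
a_0^{1-u}a_1^u-\sum_j\big(\mu_j+\lambda_j\phi'(0+)\big)a_j,\qquad a_0,a_1>0,
$$
are nonpositive. They do not depend on the point of $\Omega$. By concavity, $g^\theta$ would vanish everywhere, contrary to $\Upsilon(g_j^\theta)=1$.

Hence $g^\theta$ satisfies (9). Steps 2–4 apply unchanged, with the strictly increasing function $\phi'$ in place of $1+\log$. ∎

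## Appendix B: Saddle Value for Arbitrary Convex Classes

For nonempty convex classes of positive densities, [1] also states that
$$
\min_{0<u<1}\ \sup_{g\in\mathscr G}D_u(g)=\sup_{g\in\mathscr G}\ \min_{0<u<1}D_u(g).
$$
For separated divergence neighborhoods, this follows from (1). The general case has a short proof by the level-set method of Joó [13].

Let $c$ exceed the right side. The sets $I_g=\{u\in[0,1]:D_u(g)\le c\}$ are nonempty compact intervals. Suppose some $w$ lies strictly between $I_g$ and $I_{g'}$. By concavity, $D_w>c$ on the segment from $g$ to $g'$. For each pair on that segment, the nonempty interval $\{u:D_u<c\}$ thus lies either to the left or to the right of $w$. Both alternatives occur, and both are open conditions along the segment. This contradicts connectedness.

The intervals $I_g$ therefore meet pairwise, and so have a common point. Hence $\min_{[0,1]}V\le c$. The minimum exists by lower semicontinuity, and it is attained in $(0,1)$ because $V\le1=V(0)=V(1)$. Letting $c$ decrease to the right side proves one inequality. The other is immediate. ∎
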